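# Ranking Unions of Fixed-Length Substring Patterns: How Large Must the Alphabet Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a set of substring patterns measures how tightly its language fits a sample, and it depends on the length of the longest sample string. For two single patterns of equal length, changing this length never reverses which one is denser. Ono and Ng asked whether such comparisons extend to other classes of patterns. We study unions of at most $k$ substring patterns of length $l\ge2$. Let $Q(k,l)$ be the least alphabet size from which on no two such unions change places. For all large $k$ we construct examples showing $Q(k,l)\ge(\log 2\min(k,l))^{\Omega(k)}$, and for all $k$ we prove $Q(k,l)\le(\log 2l)^{O(k)}$. Hence $Q(k,l)=2^{\Theta(k\log\log 2l)}$ when $k$ is large and $l$ is at most polynomial in $k$.

## 1 Introduction

When several pattern languages cover a set of examples, we would like to choose the one that generalizes least. Ono and Ng [14] made this precise through *density*: the best language has the fewest strings up to the length of the longest example. They showed that, over four or more letters, two substring patterns of equal length can be compared without counting. Their self-overlaps alone decide which is better, and no sample length reverses the decision. For unions of patterns their algorithm returns to counting, and they left open whether similar comparisons exist for other classes.

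Unions can indeed change places. Over the DNA alphabet, let $T=\{ac,ag,tc,tg\}$, and let $T'$ consist of the seven strings of length two that contain $a$. For $m\ge2$, the numbers of strings of length $m$ avoiding $T$ and $T'$ are $(m+1)2^m$ and $3^m$. The two languages therefore contain 212 and 219 strings of length at most four, but 1044 and 1000 of length at most five. So $T$ fits the sample $\{acgt\}$ better, while $T'$ fits $\{acgtt\}$ better.

For single strings, the ordering goes back to Guibas and Odlyzko [9] and was studied further in [7, 3, 12]; see [4] for a recent account. The corresponding comparison of asymptotic *escape rates* was studied by Bunimovich and Yurchenko [2]. The closest work on unions is by Cheriyath and Agarwal [6]. They proved that the escape rates of sets of $k$ strings of length $l$ are ordered by their overlaps once the alphabet size exceeds some constant depending on $k$ and $l$. For pairs they obtained the constant $3l^2+2$. We know of no earlier lower bound that grows with $k$.

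We ask how large the alphabet must be for one ranking of unions to serve all sample lengths. For large $k$ and $l\le k^{O(1)}$, the answer is $2^{\Theta(k\log\log 2l)}$. Thus the constant alphabet size that suffices for one pattern becomes exponential in $k$ already for $l=2$, and superexponential for $l=k$. Both of our bounds also apply to escape rates. For pairs, our upper bound replaces $3l^2+2$ by $(\log 2l)^{O(1)}$.

The examples make overlaps simulate incidences between points and rectangles. They use the classical digit-reversal point sets, and the double logarithm has the same origin as in Chazelle's lower bound for range searching [5]. The cancellation that we use is modeled on the commutation relation of differential posets [15]. The upper bound combines string synchronizing sets [11], factorization norms as used for rectangles in [13], and the classical idea of controlling a polynomial by its mean logarithm on a circle.

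Section 2 fixes notation, and Section 3 states the main theorem. Section 4 gives the examples and the upper bound. Two lemmas are proved in the Appendix.

## 2 Preliminaries

Let $\Sigma$ be an alphabet with $q\ge2$ letters. We write $\log$ for the binary logarithm, $[E]$ for the indicator of a statement $E$, and $u\sqsubseteq v$ when $u$ is a prefix of $v$. Throughout, $l\ge2$, and $T,T'$ are non-empty sets of at most $k$ strings of length $l$.

As in [14], $P(T)$ is the set of substring patterns $x_1tx_2$ with $t\in T$. Its language $L(P(T))$ consists of the strings that contain a member of $T$. All other strings *avoid* $T$. Let $\Phi(T,m)$ be the number of strings of length $m$ in this language, and let $\Psi(T,m)=\sum_{r\le m}\Phi(T,r)$. If the language covers a sample $S$ whose longest string has length $\lceil S\rceil$, its density is
$$d(P(T),S)=|S|/\Psi(T,\lceil S\rceil).$$
The *growth rate* of the avoiding strings is $\lambda_T=\limsup_m(q^m-\Phi(T,m))^{1/m}$. The escape rate is $\ln(q/\lambda_T)$.

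An *overlap* from $s$ to $t$ is a string of length $b$, with $1\le b<l$, that is both a suffix of $s$ and a prefix of $t$. A *chain* in $T$ is a sequence of $j\ge1$ members of $T$, with a chosen overlap from each member to the next. Its *length* is $jl$ minus the lengths of these overlaps, and its *sign* is $(-1)^{j-1}$.

## 3 Crossing Unions of Substring Patterns

We say that $T$ and $T'$ *cross* over $\Sigma$ if $\Psi(T,m)-\Psi(T',m)$ is positive for one $m$ and negative for another. Let $Q(k,l)$ be the least integer $Q\ge2$ such that no two sets of at most $k$ strings of length $l$ cross over any alphabet with at least $Q$ letters.

**Theorem 1.** *There are positive constants $c,C,k_0$ such that, for every $l\ge2$,*

1. *$Q(k,l)\ge(\log 2\min(k,l))^{ck}$ for all $k\ge k_0$, and*
2. *$Q(k,l)\le(\log 2l)^{Ck}$ for all $k\ge1$.*

*In particular, for each fixed $A$, we have $\log Q(k,l)=\Theta(k\log\log 2l)$ whenever $k\ge k_0$ and $l\le2^{(\log k)^A}$.*

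### 3.1 Counting by chains

Let $R_T(z)$ be the sum of $\text{sign}\cdot z^{\text{length}}$ over all chains in $T$. This series does not depend on $q$. Define the matrix
$$C_T(z)(s,t)=[s=t]+\sum_b z^{l-b}\qquad(s,t\in T),$$
where $b$ ranges over the lengths of the overlaps from $s$ to $t$. Expanding its inverse as a geometric series gives $R_T=z^l\,\mathbf 1^{\mathsf T}C_T^{-1}\mathbf 1$.

**Proposition 1** ([8, 9])**.** *The generating function of the strings avoiding $T$, including the empty string, is $F_T(z)=1/(1-qz+R_T(z))$.* □

### 3.2 Comparing two unions

Proposition 1 gives
$$\sum_m\bigl(\Phi(T,m)-\Phi(T',m)\bigr)z^m=(R_T-R_{T'})F_TF_{T'}.\tag{1}$$
Let $f_j,f'_j,h_j$ be the coefficients of $F_T,F_{T'},F_TF_{T'}$. An avoiding string has between $q-k$ and $q$ avoiding extensions by one letter. Since $h_{j+1}=\sum_{i=0}^j f_{i+1}f'_{j-i}+f'_{j+1}$, we obtain
$$h_0=1,\qquad(q-k)h_j\le h_{j+1}\le2q\,h_j.\tag{2}$$
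If $\lambda_T>0$, then $F_T$ has a pole at $1/\lambda_T$ by Pringsheim's theorem. As $R_T-R_{T'}=1/F_T-1/F_{T'}$, it follows that
$$\lambda_T=\lambda_{T'}>0\quad\text{implies}\quad(R_T-R_{T'})(1/\lambda_T)=0.\tag{3}$$

## 4 Bounds on the Alphabet Size

### 4.1 The case of alphabets below the threshold

**Theorem 2.** *There are positive constants $c,k_0$ with the following property. For all $k\ge k_0$ and $l\ge2$, there are integers $K\ge(\log2\min(k,l))^{ck}$ and $m_0\ge2l$, and sets $T,T'$ of strings of length $l$, with $|T|=|T'|\le k$ and using at most $k$ letters, such that*
$$R_T-R_{T'}=z^{m_0}(1-Kz).\tag{4}$$
*Over every alphabet that contains these letters and has size $q<(K-1)/2$,*

1. *$\Psi(T,m_0)>\Psi(T',m_0)$,*
2. *$\Psi(T,m)<\Psi(T',m)$ for all $m>m_0$, and*
3. *$\lambda_T>\lambda_{T'}$.*

Both sets cover some string of length $m_0$. If that string is the sample, appending one letter to it changes which set is denser.

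To prove the theorem, we generate a large integer with few strings. A *network of range $g$* is a directed multigraph, whose vertices and edges we call *junctions* and *wires*. Every wire has a sign, and each of its ends has a label in $\{0,\dots,g\}^2$. Suppose that one wire enters a junction with label $(x,y)$ and another leaves it with label $(x',y')$. The second may *follow* the first if
$$x'\le x\quad\text{and}\quad y\le y'.$$
A *walk* is a sequence of wires in which each may follow its predecessor. Its sign is the product of the signs of its wires. A junction is *plain* if all labels at it are $(0,0)$, so that it imposes no restriction.

A network *computes $K$ in $J$ steps* if it has distinct plain junctions $\alpha,\omega$ such that the signed number of $j$-wire walks from $\alpha$ to $\omega$ is $K$ for $j=J$ and zero for all other $j$.

**Lemma 1.** *Suppose that a network with $W$ wires and range $g$ computes $K>0$ in $J$ steps, and let $l\ge4g+2$. Then (4) holds for some $m_0\ge2l$ and two equally large sets of strings of length $l$. These sets use at most $c_1(W+J)$ strings and at most $c_1(W+J)$ letters, where $c_1\ge1$ is an absolute constant.* □

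The proof is in Appendix A. We now build the networks. Lines and planes in a grid are always parallel to the axes.

**Lemma 2.** *Let $1\le r\le n$, and give each point and each line of the grid $\{0,\dots,n-1\}^r$ its own plain junction. We can add one junction and at most $5n^r$ wires of range $n^r+1$ so that the signed number of two-wire walks through the new junction, from a point $p$ to a line $\ell$, is $[p\in\ell]$. The same can be done from lines to points.*

*Proof.* Put
$$x(p)=1+\sum_i p_in^{r-i},\qquad y(p)=1+\sum_i p_in^{i-1}.$$
A line in direction $i$ fixes the digits before $i$ and the digits after $i$. It is therefore the set of points with $x_1\le x(p)\le x_2$ and $y_1\le y(p)\le y_2$, for suitable endpoints.

Join each point $p$ to the new junction by a positive wire, labeled $(x(p),y(p))$ there. Join the new junction to each line by four wires. Their labels there are $(x_1,y_2)$ and $(x_2+1,y_1-1)$ with positive sign, and $(x_2+1,y_2)$ and $(x_1,y_1-1)$ with negative sign. The signed count is
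$$\bigl([x_1\le x(p)]-[x_2+1\le x(p)]\bigr)\bigl([y(p)\le y_2]-[y(p)\le y_1-1]\bigr)=[p\in\ell].$$
For the opposite direction, reverse all wires. The wires from a line then have labels $(x_2,y_1)$ and $(x_1-1,y_2+1)$ with positive sign, and $(x_1-1,y_1)$ and $(x_2,y_2+1)$ with negative sign. In either case there are $n^r$ points and $rn^{r-1}\le n^r$ lines. □

The next network multiplies $n^n$ separate quantities by $n$, using a constant number of wires per quantity. We feed each result back as the next input.

**Lemma 3.** *Let $n\ge2$ and $N=n^n$. Some network with at most $20N$ wires and range $N+1$ computes $n^N$ in $4N$ steps. No wire enters $\alpha$ or leaves $\omega$.*

*Proof.* The grid $\{0,\dots,n-1\}^n$ has $N$ lines $\ell_1,\dots,\ell_N$. Take plain junctions $v_0,\dots,v_N$. Call $v_{i-1}$ the *input* of $\ell_i$ and $v_i$ its *output*. We connect inputs to outputs by two routes.

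For the first route, add a plain junction for each point. Apply Lemma 2 from inputs to points, and again from points to outputs. This uses at most $10N$ wires. The signed number of four-wire walks from the input of $\ell$ to the output of $\ell'$ is $|\ell\cap\ell'|$.

For the second route, add a plain junction $(\Pi,i,j)$ for each ordered pair of distinct directions $i,j$ and each plane $\Pi$ with these directions. For fixed $i$, the lines in direction $i$ are the points of an $(n-1)$-dimensional grid, whose lines correspond to the triples $(\Pi,i,j)$. Apply Lemma 2 from the inputs of direction $i$ to these junctions. Likewise, for each fixed $j$, apply it from the junctions $(\Pi,i,j)$ to the outputs of direction $j$, and negate the wires that enter those outputs. This uses at most $2n\cdot5n^{n-1}=10N$ wires. The route contributes $-1$ if $\ell,\ell'$ have different directions and lie in a common plane, and zero otherwise.

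Two distinct lines meet exactly when they have different directions and lie in a common plane. They then meet in one point. The two routes together thus contribute $n[\ell=\ell']$. In other words, the signed number of four-wire walks from $v_i$ to $v_j$ is $n[j=i+1]$.

A walk from $\alpha=v_0$ to $\omega=v_N$ splits uniquely into four-wire pieces at its visits to the $v_i$. These junctions are plain, so the signed counts multiply as matrices. The total is $n^N$ for $N$ pieces and zero for any other number. □

**The proof of Theorem 2.** Put $\mu=\min(k,l)$. Suppose first that $\mu\ge96c_1$. Choose the largest $n\ge2$ with $24c_1n^n\le\mu$, and put $N=n^n$. Connect $h=\lfloor k/(24c_1N)\rfloor\ge1$ copies of the network of Lemma 3 in series. The result computes
$$K=n^{hN}\ge n^{k/(48c_1)},$$
with $W+J\le24hN\le k/c_1$. Since $l\ge24N\ge4(N+1)+2$, Lemma 1 applies. Maximality of $n$ gives $\log2\mu\le n^{O(1)}$, so $K$ has the required size.

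If $\mu<96c_1$, connect $h=\lfloor k/(3c_1)\rfloor$ pairs of parallel positive wires in series, with all junctions plain. This network has range zero and computes $K=2^h$ in $h$ steps. Lemma 1 applies again, and $K$ is large enough because $\mu$ is bounded.

By (1) and (4), the difference $\Phi(T,m)-\Phi(T',m)$ is zero for $m<m_0$ and one for $m=m_0$. For $m=m_0+j+1$ it equals $h_{j+1}-Kh_j$, which is at most $(2q-K)h_j$ by (2). As $K>2q+1$, this is less than $-1$ for $j=0$ and is never positive. This proves the first two assertions and gives $\lambda_T\ge\lambda_{T'}$.

Every string in the construction has two distinct letters, so both growth rates are at least one. By (3) and (4), equality would force $\lambda_T=K>q$, which is impossible. □

For large $k$ we have $(K-1)/2>k$, so the examples give $Q(k,l)\ge(K-1)/2$. After adjusting the constants, this proves the first part of Theorem 1.

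### 4.2 The case of alphabets above the threshold

**Theorem 3.** *There is a constant $C$ such that the following holds for all $k\ge1$, $l\ge2$ and $q\ge(\log2l)^{Ck}$. Let $T,T'$ be non-empty sets of at most $k$ strings of length $l$. If $R_T=R_{T'}$, then $\Phi(T,m)=\Phi(T',m)$ for all $m$. Otherwise, name the sets so that the lowest term of $R_T-R_{T'}$ is positive, and let $m_0$ be its degree. Then $m_0\le2kl$, and*

1. *$\Phi(T,m)=\Phi(T',m)$ for $m<m_0$,*
2. *$\Phi(T,m)>\Phi(T',m)$ for $m\ge m_0$, and*
3. *$\lambda_T<\lambda_{T'}$.*

We must show that the lowest term of $R_T-R_{T'}$ outweighs the later ones. Expanding the relevant determinants term by term would require $q\ge(kl)^{O(k)}$. The improvement comes from a property of overlap matrices. For a matrix $X$ with singular values $\sigma_i(X)$, put $\nu_p(X)=\sum_i\sigma_i(X)^p$.

**Lemma 4.** *The mean of $\nu_{1/3}(C_T(z))$ over the circle $|z|=1$ is $O(k\log^5l)$, with an absolute implied constant.* □

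The proof is in Appendix B.

**The proof of Theorem 3.** By (1), we may assume $R_T\ne R_{T'}$. Put
$$M=\begin{pmatrix}C_T&0&\mathbf1\\0&C_{T'}&\mathbf1\\\mathbf1^{\mathsf T}&-\mathbf1^{\mathsf T}&0\end{pmatrix},\qquad\Delta=\det C_T\,\det C_{T'}.$$
Taking a Schur complement gives $R_T-R_{T'}=-z^l\det M/\Delta$. We have $\Delta(0)=1$ and $\deg\det M\le(2k-1)(l-1)$, so $m_0\le2kl$.

The border of $M$ is a sum of two rank-one matrices of norm at most $\sqrt{2k}$. Since $\nu_{1/3}$ is subadditive (see Appendix B.1), Lemma 4 bounds the mean of $\nu_{1/3}(M)$ by $O(k\log^5l)$. Write $\ln^+x=\max(0,\ln x)$. By concavity,
$$\ln^+|\det M|\le3\sum_i\ln\bigl(1+\sigma_i(M)^{1/3}\bigr)\le3(2k+1)\ln\left(1+\frac{\nu_{1/3}(M)}{2k+1}\right).$$
By Jensen's inequality, the mean of $\ln^+|\det M|$ on the unit circle is at most $\ln\Lambda$, for some $\Lambda=(\log2l)^{O(k)}$.

The polynomial $G=-\det M/z^{m_0-l}$ has the same modulus as $\det M$ on that circle. The function $\ln|G|$ is subharmonic, and the Poisson kernel is at most 3 for $|z|\le1/2$. Hence $|G(z)|\le\Lambda^3$ for such $z$.

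For $|z|\le1/(4k)$, every entry of $C_T-I$ and $C_{T'}-I$ has modulus at most $1/(3k)$. All eigenvalues of $C_T$ and $C_{T'}$ then have modulus at least $2/3$, so $|\Delta|\ge4^{-k}$. Consequently
$$z^{-m_0}(R_T-R_{T'})=G/\Delta=\sum_{i\ge0}a_iz^i$$
is analytic on this disc and bounded by $E=4^k\Lambda^3$. Its coefficients are integers, so $a_0\ge1$. Cauchy's estimate gives $|a_i|\le E(4k)^i$. With $\theta=1/(12kE)$, we obtain
$$\sum_{i\ge1}|a_i|\theta^i\le\frac{E}{3E-1}\le\frac12.\tag{5}$$

Choose $C$ so that $(\log2l)^{Ck}\ge k+1/\theta$ for all $k,l$. Then (2) gives $h_j>0$ and $h_{j-i}\le\theta^ih_j$. By (1), the counts agree below $m_0$, and by (5),
$$\Phi(T,m_0+j)-\Phi(T',m_0+j)=\sum_{i=0}^j a_ih_{j-i}\ge h_j/2>0.$$
In particular $\lambda_T\le\lambda_{T'}$. Finally, $\lambda_T\ge q-k\ge1/\theta$, while (5) shows that $R_T-R_{T'}$ has no zero in $(0,\theta]$. So (3) excludes equality. □

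This completes the proof of Theorem 1. Over these alphabets, a densest cover among unions of at most $k$ patterns of length $l$ is found by lexicographically minimizing the coefficients of $R_T$ up to degree $2kl$. This comparison involves neither $q$ nor the sample length.

Theorem 3 also applies to the sets of Theorem 2. Their escape rates are therefore ordered one way for $q<(K-1)/2$, and the opposite way for all sufficiently large $q$.

### 4.3 The case of a given alphabet

We can also start from the alphabet and ask how many patterns a crossing needs.

**Corollary 1.** *Fix $A\ge1$. For all sufficiently large $q$ and $2\le l\le(\log q)^A$, the least $k$ for which two sets of at most $k$ strings of length $l$ cross over $q$ letters is $\Theta(\log q/\log\log2l)$.*

*Proof.* Theorem 3 gives the lower bound. For the upper bound, take $k=\lceil C'\log q/\log\log2l\rceil$ for a constant $C'\ge1$. For large $q$ we have $k_0\le k\le q$ and $l\le k^{2A}$. Theorem 2 then gives $\log K\ge c'k\log\log2l$, where $c'>0$ depends only on $A$. Choosing $C'\ge2/c'$ yields $K\ge q^2>2q+1$. □

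## 5 Conclusions and Future Work

The comparison of single substring patterns by their overlaps extends to unions of $k$ patterns of length $l$ over alphabets of size $(\log2l)^{Ck}$ or more. For large $k$ and $l$ at most quasi-polynomial in $k$, our examples show that this is optimal up to the constant $C$.

The bounds do not match when $l$ is much larger. In particular, we have not determined whether $Q(k,l)$ stays bounded when $k\ge2$ is fixed and $l$ grows. It would be interesting to know whether the lower bound of Theorem 1 has the right form for all $l$.

## Appendix

## A Proof of Lemma 1

We first remove the signs. Replace each junction $v$ by $v^+$ and $v^-$, and each wire by two copies with the same labels. Copies of a positive wire preserve the superscript, and copies of a negative wire change it. The original signed count is the number of walks from $\alpha^+$ to $\omega^+$ minus the number from $\alpha^+$ to $\omega^-$.

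**Encoding the wires.** Use each non-isolated junction as a letter, together with the letters $\mathtt0,\mathtt1,\mathtt2$. Suppose that a wire $e$ leaves $u$ with label $(x',y')$ and enters $v$ with label $(x,y)$. Choose a string $o_e$ of length $2g+1-x'-y$. Its first and last letters are private to $e$, and they are distinct unless its length is one. Its other letters are $\mathtt2$. Represent $e$ by the two strings
$$e_1=\mathtt0^{x'}\,u\,\mathtt1^{y'}\,\mathtt2\cdots\mathtt2\,o_e,\qquad e_2=o_e\,\mathtt2\cdots\mathtt2\,\mathtt0^x\,v\,\mathtt1^y.$$
The possibly empty runs of $\mathtt2$ bring both lengths to $l$, which is possible because $l\ge4g+2$. Let $Z$ be the set of all these strings.

Because of the private letters, the only overlap from $e_1$, and the only overlap into $e_2$, is $o_e$ from $e_1$ to $e_2$. An overlap from $e_2$ into $f_1$ begins with $\mathtt0$ or a junction letter, so it has the form $\mathtt0^iv\mathtt1^y$ with $i\le x$. Such an overlap exists exactly when $f$ may follow $e$, and it is then unique.

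When $e_1$ and $e_2$ are merged along $o_e$, their junction letters are at distance
$$D=2l-2g-2\ge2,$$
which is the same for every wire.

**Producing $-Kz^{m_0+1}$.** With two new letters $\triangleright,\triangleleft$, put
$$s=\triangleright\,\mathtt2^{l-2}\,\alpha^+,\qquad t^\pm=\omega^\pm\,\mathtt2^{l-2}\,\triangleleft.$$
No overlap enters $s$ or leaves $t^\pm$. Since $\alpha$ and $\omega$ are plain, the chains from $s$ to $t^\pm$ correspond to the walks from $\alpha^+$ to $\omega^\pm$. A walk with $j$ wires gives a chain of length $jD+2l-1$ and sign $-1$.

Write $\sqcup$ for the union of copies written over disjoint alphabets. The series $R$ is additive under this operation. Put
$$T_1=(Z\cup\{s,t^+\})\sqcup(Z\cup\{t^-\}),\qquad T_1'=(Z\cup\{s,t^-\})\sqcup(Z\cup\{t^+\}).$$
In $R_{T_1}-R_{T_1'}$, all chains cancel except those from $s$ to $t^\pm$. Hence
$$R_{T_1}-R_{T_1'}=-Kz^{m_0+1},\qquad\text{where }m_0=JD+2l-2\ge2l.$$

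**Producing $z^{m_0}$.** Cover the positions $1,\dots,m_0$ by windows of length $l$. The first starts at position 1. Each later window starts $l-1$ positions after its predecessor, except that the last step may be shorter, so that the last window ends at $m_0$. There are $O(J)$ windows, and two of them intersect exactly when they are consecutive.

Put a private letter at every position where a window begins or ends, and $\mathtt2$ elsewhere. Let $Y$ be the set of strings in the windows, with first member $s_0$ and last member $t_0$. The private letters force every overlap to be the intersection of consecutive windows. Exactly one chain therefore contains both $s_0$ and $t_0$, and its length is $m_0$. So the series $R$ of the two sets
$$Y\sqcup(Y\setminus\{s_0,t_0\})\qquad\text{and}\qquad(Y\setminus\{s_0\})\sqcup(Y\setminus\{t_0\})$$
differ by $\pm z^{m_0}$. Name these sets $T_2,T_2'$ so that $R_{T_2}-R_{T_2'}=z^{m_0}$.

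The sets $T=T_1\sqcup T_2$ and $T'=T_1'\sqcup T_2'$ satisfy (4). They have equal cardinality and use $O(W+J)$ strings and letters. □

## B Proof of Lemma 4

### B.1 Facts on matrices and strings

For $0<p\le1$, Rotfel'd's inequality [1] gives $\nu_p(X+Y)\le\nu_p(X)+\nu_p(Y)$. Horn's inequality [10] gives $\nu_p(XY)\le\sum_i(\sigma_i(X)\sigma_i(Y))^p$, with singular values in decreasing order. Since $(xy)^{1/3}\le x^{1/2}+y$ for $x,y\ge0$, it follows that
$$\nu_{1/3}(XY)\le\nu_{1/2}(X)+\nu_1(Y).\tag{6}$$

The *factorization norm* $\gamma(X)$ is the least value of $\max_i\|a_i\|\cdot\max_j\|b_j\|$ over all representations $X(i,j)=\langle a_i,b_j\rangle$; see [13]. It is subadditive, and submultiplicative under entrywise products. It is unchanged when rows or columns are multiplied by scalars of modulus one. For a block-diagonal matrix it is the maximum over the blocks.

If $X$ has $n$ rows and columns in total, the factorization gives $\nu_1(X)\le n\gamma(X)$. As $\sigma^p\le1+\sigma$, we get
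$$\nu_p(X)\le n(1+\gamma(X))\qquad(0<p\le1).\tag{7}$$

A *comparison matrix* has entries $[x_i\le y_j]$. If all values lie in $\{0,\dots,H\}$ with $H\ge2$, we split it into $O(\log H)$ *layers*, in which rows and columns receive *cuts*.

- In layer 0, the cut of each row or column is its own value.
- In layer $h\ge1$, divide the integers into aligned intervals of length $2^h$. Rows with values in the lower half of an interval, and columns with values in its upper half, receive the least element of that upper half as their cut. Other rows and columns receive no cut.

If $x_i\le y_j$, then $i$ and $j$ have a common cut in exactly one layer, and this cut lies between $x_i$ and $y_j$. Otherwise they never have one. Each layer is block-diagonal with all-one blocks. So a comparison matrix with at most $H$ distinct values has $\gamma=O(\log H)$.

We use string synchronizing sets in the following form.

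**Proposition 2** ([11], Definition 3.1, Fact 3.3 and Proposition 8.10)**.** *For every text of length $n$ and every positive integer $\tau\le n/2$, there is a set of strings of length $2\tau$, called markers, with $O(n/\tau)$ occurrences in the text in total, such that every marker-free substring of length at least $3\tau-1$ has a period of at most $\tau/3$.* □

### B.2 Matrices defined by two prefix relations

**Lemma 5.** *Let $X$ have $n$ rows and columns in total. Suppose that each row or column $i$ carries two strings $U_i,V_i$ of length at most $l$, and that*
$$X(i,j)=w^{|U_j|+|V_i|}\,\bigl[\,|U_j|+|V_i|\in I\,\bigr]\,[U_j\sqsubseteq U_i]\,[V_i\sqsubseteq V_j],$$
*where $|w|=1$ and $I$ is an interval. Then $\nu_{1/2}(X)=O(n\log^4l)$.*

*Proof.* A *cell* is a pair $(u,v)$ of possibly empty strings. Its *load* is the number of rows and columns $i$ with $u\sqsubseteq U_i$ and $v\sqsubseteq V_i$. Extending $u$ or $v$ cannot increase the load, and the sum of all loads is at most $n(l+1)^2$. Put $H=(l+1)^4$. A cell is *heavy* if its load exceeds $H$, and *light* otherwise. Assign each non-zero entry $(i,j)$ to the cell $(U_j,V_i)$.

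The entries assigned to one cell form a constant submatrix, and all its rows and columns count toward the load. Its only non-zero singular value is therefore at most the load. By subadditivity, the heavy cells contribute at most
$$\sum_{\text{heavy cells}}\sqrt{\text{load}}\ \le\ \frac{n(l+1)^2}{\sqrt H}=n$$
to $\nu_{1/2}(X)$.

It remains to treat the entries in light cells. For a row $i$, let $x_i$ be the length of the shortest $u\sqsubseteq U_i$ for which $(u,V_i)$ is light. Discard the row if there is no such $u$. A non-zero entry $(i,j)$ is light exactly when $x_i\le|U_j|$. Split this comparison into $O(\log l)$ layers as in B.1.

Fix a layer. To a row or column $i$ with cut $x$, assign the *key* $(u,v)$, where $u$ is the prefix of $U_i$ of length $x$, and $v$ is the shortest prefix of $V_i$ for which $(u,v)$ is light. If either prefix does not exist, assign no key.

Suppose that $(i,j)$ is a light non-zero entry with common cut $x$ in this layer. Then $U_i$ and $U_j$ have the same prefix $u$ of length $x$, and $(u,V_i)$ is light because $x\ge x_i$. Since $V_i\sqsubseteq V_j$, the two keys exist and agree. Conversely, equal keys imply equal cuts, so a non-zero entry with equal keys is light and belongs to this layer. The layer is thus block-diagonal, with one submatrix of $X$ for each key. Each block has at most $H$ rows and columns, because its key is light.

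Within a block, sort the strings lexicographically. The strings with a given prefix are consecutive, so each prefix relation is a difference of two comparison matrices on $O(H)$ values. The length condition is also such a difference. The power of $w$ only rescales rows and columns. Each block therefore has $\gamma=O(\log^3l)$. Summing over the layers, the light part has $\gamma=O(\log^4l)$, and (7) finishes the proof. □

### B.3 The overlap matrix

Let $|z|=1$ and $w=1/z$. Then $C_T=I+z^lB$, where $B(s,t)$ is the sum of $w^b$ over the lengths $b$ of the overlaps from $s$ to $t$. The overlaps of any one length form a block-diagonal matrix with constant blocks, after reordering rows and columns. So the identity and the overlaps of length at most two contribute $O(k)$ to $\nu_{1/3}$.

For each $\tau=1,2,4,\dots$ with $3\tau<l$, put $\beta=\min(6\tau,l)-1$. The intervals $[3\tau,\beta]$ partition the remaining lengths. There are $O(\log l)$ such intervals, so it suffices to bound the mean contribution of each by $O(k\log^4l)$.

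Fix $\tau$. Apply Proposition 2 to the concatenation of the prefixes and suffixes of length $\beta$ of all members of $T$. These prefixes and suffixes contain $O(k)$ marker occurrences in total.

**Overlaps containing a marker.** For each $s\in T$ whose suffix of length $\beta$ contains a marker, cut $s$ just before its last marker occurrence. Let $U_s$ be the reversal of the left part, and let $V_s$ be the right part. For each marker occurrence $o$ in the prefix of length $\beta$ of a string $t\in T$, cut $t$ just before $o$, and define $U_o,V_o$ in the same way.

An overlap from $s$ that contains a marker also contains the last marker occurrence of $s$. The overlaps of this kind from $s$ to $t$, with lengths in $[3\tau,\beta]$, therefore correspond bijectively to the occurrences $o$ in $t$ that satisfy
$$U_o\sqsubseteq U_s,\qquad V_s\sqsubseteq V_o,\qquad|U_o|+|V_s|\in[3\tau,\beta].$$
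The length of the overlap is $|U_o|+|V_s|$. This part of $B$ is thus $XY$, where $X$ is as in Lemma 5 with $n=O(k)$, and $Y(o,t)$ indicates that $o$ belongs to $t$. The columns of $Y$ have disjoint supports, so $\nu_1(Y)=O(k)$. By (6), the contribution is $O(k\log^4l)$.

**Overlaps containing no marker.** Let $\rho_s$ be the length of the longest marker-free suffix of $s$ of length at most $\beta$. Define $\rho'_t$ likewise for prefixes of $t$. Only rows and columns for which these lengths are at least $3\tau$ matter.

By Proposition 2, each such suffix or prefix is a substring of $\pi\pi\pi\cdots$ for a primitive string $\pi$ of length $p\le\tau/3$. Choose $\pi$ to be the lexicographically least of its rotations. By the periodicity lemma, any substring of length at least $3\tau$ determines both $\pi$ and its own position modulo $p$. This part of $B$ therefore splits into blocks, one for each $\pi$.

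Fix a block. In $\pi\pi\pi\cdots$, let $\varphi_s$ be the position just after the suffix of $s$, and let $\psi_t$ be the starting position of the prefix of $t$, both taken in $\{0,\dots,p-1\}$. The marker-free overlaps in our interval have exactly the lengths $b$ with
$$3\tau\le b\le\min(\rho_s,\rho'_t),\qquad b\equiv\varphi_s-\psi_t\pmod p.$$
Let $n(x)$ be the least integer that is at least $x$ and lies in this residue class. Except at the finitely many points where $w^p=1$, the entry equals
$$\frac{w^{n(3\tau)}-w^{n(\min(\rho_s,\rho'_t)+1)}}{1-w^p}.\tag{8}$$

If $x$ depends only on $s$, put $r_s=(\varphi_s-x)\bmod p$. Then
$$w^{n(x)}=w^{x+r_s}\,w^{-\psi_t}\,\bigl(1+(w^p-1)[r_s<\psi_t]\bigr),$$
so this matrix has $\gamma=O(\log l)$. If $x$ depends only on $t$, the same bound follows by comparing $\varphi_s$ with $(\psi_t+x)\bmod p$. One further comparison selects the smaller of $\rho_s$ and $\rho'_t$. Hence the matrix of numerators in (8) has $\gamma=O(\log^2l)$.

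If the block has $k_\pi$ rows and columns, then (7) bounds its contribution by
$$O(k_\pi\log^2l)\cdot|1-w^p|^{-1/3}.$$
The mean of the last factor on the unit circle is finite and independent of $p$. Since $\sum_\pi k_\pi\le2k$, the marker-free overlaps contribute $O(k\log^2l)$ on average. Adding the two kinds of overlap and summing over $\tau$ proves Lemma 4. □
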